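# The Price of Confidence in Reinforcement Learning for Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regret minimization along one trajectory of a tabular discounted MDP with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. He, Zhou and Gu bounded the leading term of the regret over $T$ steps by $\sqrt{H^3SAT}\log(SATH/\delta)$, with probability $1-\delta$. We give a model-based algorithm, CreditVI, whose leading term for $\gamma\ge 2/3$ is
$$O\Big(\sqrt{H^3AT\big(S\Lambda+S^{1-\kappa}\log(1/\delta)\big)}\Big),\qquad \kappa=\frac{\log(1/\gamma)}{\log A},\qquad \Lambda=\min\{2H\log(2A),\ \log(3S)\},$$
where $O(\cdot)$ hides only a universal constant. We also prove that this expression, with $\Lambda$ replaced by $1$, is a lower bound. Confidence therefore costs $S^{1-\kappa}\log(1/\delta)$ rather than $S\log(1/\delta)$. For fixed $\gamma$ and $A$, after a polynomial burn-in, the bounds match at every confidence level $\delta\le1/32$, and the minimax expected regret is $\Theta(\sqrt{ST})$ with no logarithmic factor.

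## 1 Introduction

In online reinforcement learning (RL) for a discounted Markov decision process (MDP), an agent follows a single trajectory and is never reset. Its regret compares, at each step, the optimal value of the current state with the value that the agent goes on to collect. The main theorem of He, Zhou and Gu [8] states that their algorithm UCBVI-$\gamma$ satisfies, with probability $1-\delta$,
$$\mathrm{Regret}(T)\lesssim U\sqrt{H^3SAT}+H^2\sqrt{TU}+H^{3.5}S^2A^{1.5}U^{3.5},\qquad U\asymp\log(SATH/\delta).$$
Later work reduced the additive terms [11, 18]. These bounds all multiply $SA$ by logarithmic factors, and so leave two questions open. Is a logarithm needed in expectation? Must each of the $SA$ pairs pay for the confidence level?

For episodic MDPs, Zamir, Boone, Zurek and Chen [17] answered the first question by allowing some values to be underestimated. There, episodes start from a fixed distribution. In a discounted MDP the current state depends on the data, so the trajectory can settle exactly where the estimates are too low. We deal with this by making the exploration bonus of a state grow with the time that the agent spends within reach of it. Our contributions are the following.

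- We propose CreditVI and bound its leading term by $\sqrt{H^3AT(S\Lambda+\Gamma\log(1/\delta))}$. Here $\Gamma$ is a discounted count of the states reachable from one state. It is at most $5S^{1-\kappa}$ in every MDP with $\gamma\ge2/3$.
- We prove a lower bound of order $\sqrt{H^3AT(S+S^{1-\kappa}\log(1/\delta))}$. It holds for all $A\ge2$ and assumes no relation between $H$ and $S$. The confidence term is thus determined up to a universal constant.
- For fixed $\gamma\ge2/3$ and $A$, and large $T$, the minimax expected regret is $\Theta(\sqrt{ST})$. The same order is attainable with failure probability $\exp(-\Theta(S^\kappa))$, and this exponent is the best possible.

We do not close every gap. When $\gamma$ or $A$ varies and the confidence is moderate, our bounds differ by up to a factor $\sqrt\Lambda$.

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $\tilde O$ also hides logarithms. We put $x_+=\max(x,0)$, $[n]=\{1,\dots,n\}$ and $\iota=\log(1/\delta)$. The symbols $H,\kappa,\Lambda$ are as in the abstract. Throughout, $A\ge2$ and $\delta\le1/2$. Note that $\Lambda\ge1$.

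## 2 Related Work

**Table 1.** Worst-case regret in discounted MDPs. The bounds of [15, 18] use a closely related regret and are multiplied by $H$.

| Algorithm | Leading term | Additive term or range |
|---|---|---|
| Double Q-learning [15] | $\tilde O(\sqrt{H^5SAT})$ | |
| UCBVI-$\gamma$ [8] | $U\sqrt{H^3SAT}+H^2\sqrt{TU}$ | $\tilde O(H^{3.5}S^2A^{1.5})$ |
| Q-SlowSwitch-Adv [11] | $\tilde O(\sqrt{H^3SAT})$ | $T\ge SAH^{13}$ |
| FOCUS [18] | $\tilde O(\sqrt{H^3SAT})$ | $\tilde O(H^2S^2A)$ |
| **CreditVI (Theorem 4.4)** | $\sqrt{H^3AT(S\Lambda+S^{1-\kappa}\iota)}$ | $\tilde O(H^2S^2A)$ |
| **Lower bound (Theorem 4.6)** | $\sqrt{H^3AT(S+S^{1-\kappa}\iota)}$ | $T\ge C_0HS^2A\iota$ |

**Upper Bounds for Discounted MDPs.** Liu and Su [15] introduced regret for this setting, and [8] found its polynomial order. Ji and Li [11] reached that order with a model-free method. The closest result is FOCUS, by Zamir, Zurek and Chen [18], which also adapts to the variance. We improve its worst-case leading term and match its worst-case additive term up to logarithms.

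**Removing Logarithms in Bandits and Episodic MDPs.** MOSS [1] removes the logarithm in bandits by tolerating underestimation. The paper [17] extends this to episodic MDPs, weighting underestimation by occupancy. Lee and Oh [14] use bonuses of order $1/n$ with approximate optimism. We build on these ideas. We also use exponential utility for exploration [16], monotone backups with doubling updates [19], and the law of total variance [3]. Our quantity $\Gamma$ is a relative of the coverability coefficient [20]. The exponent $\kappa$ is familiar from planning with a simulator [4, 9].

**Lower Bounds.** The lower bound of [8] is in expectation, and it is positive only when $A$ exceeds a polylogarithm of $T$. Our proofs use the changes of measure of [2, 7, 13] and place arms in a tree, as in [6, 10]. In our case the tree may be much deeper than the horizon, which calls for a different construction.

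## 3 Preliminaries

An MDP is a tuple $(\mathcal S,\mathcal A,\gamma,r,P)$ with $\gamma\in(0,1)$. As in [8], the reward $r(s,a)\in[0,1]$ is known and the kernel $P$ is unknown. We write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*=\max_aQ^*\in[0,H]$. Fix a deterministic stationary optimal policy $\pi^*$. Let $\sigma^2(s,a)$ be the variance of $V^*$ under $P(\cdot|s,a)$.

An algorithm $\pi$ chooses $a_t$ as a function of $\mathcal F_t$, the history up to $s_t$ together with any random seed. With $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$, put
$$V_t^\pi(s_t)=\mathbb E_t\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i}),\qquad \Delta_t=V^*(s_t)-Q^*(s_t,a_t),\qquad \mathrm{Gap}(T)=\sum_{t\le T}\Delta_t .$$
We realize the process by drawing in advance, independently for each pair, an i.i.d. list of next states. The $i$-th visit to a pair reads the $i$-th entry of its list.

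For a distribution $p$ on $\mathcal S$ and $\eta>0$, let
$$F_\eta(p,V)=\eta^{-1}\log\sum_sp(s)e^{\eta V(s)}.$$
This is nondecreasing in $V$ and in $\eta$, and it commutes with adding a constant to $V$. The Cauchy–Schwarz inequality and $\log x\le x-1$ give
$$F_\eta(p,V+V')\le F_{2\eta}(p,V)+F_{2\eta}(p,V'),\qquad F_\eta(p,V)\le\eta^{-1}\sum_sp(s)\big(e^{\eta V(s)}-1\big).\tag{1}$$
We also use
$$1+z+z^2/3\le e^z\le1+z+z^2\qquad(|z|\le1).\tag{2}$$

## 4 Main Results

### 4.1 Algorithm

For a kernel $P'$, let $w^{P'}(x,s)$ be the maximum of $\mathbb E\gamma^{\tau_s}$ over deterministic stationary policies. Here $\tau_s\ge0$ is the hitting time of $s$ from $x$ under $P'$, and $\gamma^\infty=0$.

The algorithm has one input, $\varepsilon=2^{-M}$, where $M\ge0$ is an integer. For $0\le m\le M$ put
$$\lambda_m=\frac{2^m\varepsilon}{64H},\qquad \beta_m=\frac{100(m+1)\Lambda}{\lambda_m}.$$
The sequence $\beta_m$ is nonincreasing. The visits to each pair are divided into consecutive *batches* of sizes $1,2,4,\dots$, and only the last completed batch is used for estimation.

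> **Algorithm 1 (CreditVI).** For all pairs set $n(s,a)=0$, $b(s,a)=0$ and $\hat P(s|s,a)=1$. For $t=1,2,\dots$:
>
> 1. Let $p_{t,k}$ be the law of the state after $k$ uniformly random actions from $s_t$ under $\hat P$. Form the probability vector
> $$\omega_t(s)=\frac{w^{\hat P}(s_t,s)}{2\sum_{s'}w^{\hat P}(s_t,s')}+\frac14\sum_{k\ge0}2^{-k}p_{t,k}(s).$$
> 2. Add $\varepsilon\omega_t(s)/A$ to the *credit* $b(s,a)$ of every pair.
> 3. Solve $V_t(s)=\max_aQ_t(s,a)$, where $Q_t(s,a)=H$ if $n(s,a)=0$, and otherwise
> $$Q_t(s,a)=\min\Big\{H,\ r(s,a)+\gamma\min_{0\le m\le M}\Big[F_{2\lambda_m}\big(\hat P(\cdot|s,a),V_t\big)+\frac{\beta_m+b(s,a)}{n(s,a)}\Big]\Big\}.$$
> 4. Play $a_t\in\arg\max_aQ_t(s_t,a)$ and observe $s_{t+1}$. If this completes a batch, let $\hat P(\cdot|s_t,a_t)$ be its empirical law, let $n(s_t,a_t)$ be its size, and reset $b(s_t,a_t)=0$.

We write $\hat P_t,n_t,b_t$ for the values used in line 3 at step $t$. That line is the fixed-point equation of a monotone $\gamma$-contraction of $[0,H]^{\mathcal S}$. Its solution is unique and nondecreasing in the credits.

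The terms $\beta_m$ alone do not give optimism with high probability. The credits make up for this. If the agent stays near an underestimated state, that state gains credit until its error is covered. Only $\varepsilon$ is issued per step, whatever the size of the MDP.

**Computational complexity.** Each step solves one linear system and $S+1$ discounted fixed-point equations, for which value iteration converges geometrically. We analyze exact solutions.

### 4.2 Regret Analysis

**Definition 4.1** ([8]). $\mathrm{Regret}(T)=\sum_{t=1}^T[V^*(s_t)-V_t^\pi(s_t)]$.

**Definition 4.2.** The *reach* of an MDP is $\Gamma=\sup_{P',x}\sum_sw^{P'}(x,s)$. The supremum is over states $x$ and kernels $P'$ with $\operatorname{supp}P'(\cdot|s,a)\subseteq\operatorname{supp}P(\cdot|s,a)\cup\{s\}$ for all pairs.

**Lemma 4.3.** Every MDP has $1\le\Gamma\le S$. If $\gamma\ge2/3$, then $\Gamma\le5S^{1-\kappa}$.

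**Theorem 4.4.** Run CreditVI with $\varepsilon\ge1/(2T)$, and put $E_\delta=H^2S^2A\log(2T)\log(SAT/\delta)$. For every $\delta\le1/2$, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\lesssim\varepsilon HT+\frac{H^2A}{\varepsilon}\big(S\Lambda+\Gamma\log(1/\delta)\big)+E_\delta.\tag{3}$$
In particular, let $\varepsilon$ be the largest power of two not exceeding $\min\{1,\sqrt{HAD/T}\}$.

(i) If $\gamma\ge2/3$ and $D=S\Lambda+S^{1-\kappa}\log(1/\delta)$, then with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\lesssim\sqrt{H^3AT\big(S\Lambda+S^{1-\kappa}\log(1/\delta)\big)}+E_\delta .$$

(ii) For any $\gamma$, the choice $D=S\Lambda$ gives $\mathbb E\,\mathrm{Regret}(T)\lesssim\sqrt{H^3SAT\Lambda}+E_{1/2}$.

**Remark 4.5.** Bound (3) adapts to $\Gamma$ without knowing it. For example, if transitions join neighbouring sites of a planar grid, then $\Gamma\le\sum_{i,j\in\mathbb Z}\gamma^{|i|+|j|}\le4H^2$ for every $S$.

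The next theorem shows that the confidence term in (i) cannot be improved.

**Theorem 4.6.** There are universal constants $c,C_0>0$ with the following property. Let $\gamma\ge2/3$, $S\ge5$, $A\ge2$, $\delta\le1/32$ and $T\ge C_0HS^2A\log(1/\delta)$. For every algorithm there is an MDP on which, with probability greater than $\delta$,
$$\mathrm{Regret}(T)\ge c\sqrt{H^3AT\big(S+S^{1-\kappa}\log(1/\delta)\big)}.$$

**Remark 4.7.** Assume also that $T\ge HS^3A\log^2(2T)\log^2(SAT/\delta)$, so that $E_\delta$ is dominated.

- If $\log(1/\delta)\ge\Lambda S^\kappa$, the two theorems match up to a universal constant.
- For every $\delta\le1/32$ they match up to $O(\sqrt{H\log(2A)})$, a factor free of $S$, $T$ and $\delta$.
- Regret is nonnegative, so $\delta=1/32$ gives $\mathbb E\,\mathrm{Regret}(T)\gtrsim\sqrt{H^3SAT}$. With (ii), the minimax expected regret is $\Theta(\sqrt{ST})$ for fixed $\gamma$ and $A$.

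When $S\le A^H$ we have $S^\kappa\le e^{3/2}$, and the confidence term takes the usual form $SA\log(1/\delta)$. The polynomial saving appears in larger state spaces.

## 5 Proof of the Main Results

This section reduces both theorems to lemmas, which are proved in the appendices.

### 5.1 Proof of Theorem 4.4

One inequality handles all the martingale terms.

**Lemma 5.1.** Let $Y_t$ be $\mathcal F_t$-measurable and $Y_t'$ be $\mathcal F_{t+1}$-measurable, with values in a fixed interval of length $R$. Put $Z_t=Y_t'-Y_t$ and $\mu_t=\mathbb E_t[Z_t+Z_t^2/(4R)]$. With probability at least $1-\delta$, all numbers $x_t,y_t\ge0$ with $x_t\le y_t+\mu_t$ for $t\le T$ satisfy
$$\sum_{t\le T}x_t\le e\sum_{t\le T}y_t+e\sum_{t<T}(Y_t'-Y_{t+1})_++2R+60R\iota .$$

**Lemma 5.2.** For any algorithm, each of the following holds with probability at least $1-\delta$.

(a) $\mathrm{Regret}(T)\lesssim H\,\mathrm{Gap}(T)+H^2\iota$.

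(b) $\mathrm{Gap}(T)\le\frac{e}{\gamma H}\mathrm{Regret}(T)+2H+60H\iota$.

(c) $\sum_{t\le T}\sigma^2(s_t,a_t)\lesssim HT+H^2\iota$.

By (a), it is enough to bound $\mathrm{Gap}(T)$. Put
$$\theta=4\lambda_M=\frac1{16H},\qquad\varphi(u)=\frac{e^{\theta u}-1}{\theta},\qquad U_t=V_t-V^*.$$
Let $\mathcal T$ be the set of $t\le T$ with $n_t(s_t,a_t)\ge1$. At most $SA$ steps lie outside it. For $t\in\mathcal T$ we drop the argument $(s_t,a_t)$ and define
$$\mathrm{err}_t=\Big(\min_m\big[F_{4\lambda_m}(\hat P_t,V^*)-PV^*+\beta_m/n_t\big]\Big)_+ .$$
Since $a_t$ is greedy, line 3 and (1) give
$$U_t(s_t)+\Delta_t\le\gamma\big[\mathrm{err}_t+b_t/n_t+F_\theta(\hat P_t,U_t)\big].$$
With $z=U_t-U_t(s_t)$, it follows that
$$\Delta_t\le\frac{(V^*-V_t)_+(s_t)}H+\mathrm{err}_t+\frac{b_t}{n_t}+\gamma F_\theta(\hat P_t,z).\tag{4}$$

Each pair has at most $\log_2(2T)$ batches of size at most $T$. Let $L=\log(2S^2A\log_2(2T)/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
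$$|\hat P_t(s')-P(s')|\le\sqrt{2P(s')L/n_t}+L/n_t\qquad\text{for all }t\in\mathcal T,\ s'\in\mathcal S .$$
We have $|z|\le2H$, so $\varphi(z)\le z+z^2/(16H)$ and $|\varphi(z)|\le2|z|$. Apply (1), and then the AM–GM inequality at each $s'$. This gives
$$F_\theta(\hat P_t,z)\le P\varphi(z)+(\hat P_t-P)\varphi(z)\le P\Big[z+\frac{z^2}{8H}\Big]+\frac{36HSL}{n_t}.\tag{5}$$

Take $Y_t=U_t(s_t)$, $Y_t'=U_t(s_{t+1})$ and $R=2H$ in Lemma 5.1. The first term on the right of (5) is then $\mu_t$. So (4) and (5) give $\Delta_t\le y_t+\gamma\mu_t$, where $y_t\ge0$ collects the other terms. For $t\notin\mathcal T$ the same holds with $y_t=3H$.

Unless step $t$ completes a batch, the model is unchanged and the credits grow. In that case $V_{t+1}\ge V_t$ and $(Y_t'-Y_{t+1})_+=0$. Applying the lemma to $\Delta_t/\gamma$ and $y_t/\gamma$, we obtain
$$\mathrm{Gap}(T)\lesssim I_1+I_2+I_3+I_4+HSA\log(2T)+H\iota,\tag{6}$$
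where
$$I_1=\sum_{t\le T}\frac{(V^*-V_t)_+(s_t)}H,\quad I_2=\sum_{t\in\mathcal T}\mathrm{err}_t,\quad I_3=\sum_{t\in\mathcal T}\frac{b_t}{n_t},\quad I_4=\sum_{t\in\mathcal T}\frac{HSL}{n_t}.$$

The term $I_1$ is the cost of underestimation, and it is the main difficulty. Say that a state $s$ *fails at level $m$* at step $t$ if the pair $(s,\pi^*(s))$ has $n_t\ge1$ and
$$F_{\lambda_m}(\hat P_t,V^*)+\frac{\beta_m+b_t}{n_t}<PV^* .$$
Let $B_{t,m}$ be the set of states that fail at some level at least $m$. Let $\psi_{t,m}(x)=\mathbb E\gamma^\tau$, where $\tau$ is the hitting time of $B_{t,m}$ from $x$ under $\hat P_t$ and $\pi^*$. A failure matters only to the extent that $\pi^*$ reaches it.

**Lemma 5.3.** For every $t$, we have $V^*-V_t\le\varepsilon H+\varepsilon H\sum_{m=0}^M2^{m+2}\psi_{t,m}$ pointwise.

The algorithm does not know $\pi^*$, but $\omega_t$ controls where it can go. Put $R_m=\min\{\Gamma,(2A)^{2Hm}\}$. This sequence is nondecreasing, and $R_m\le e^{m\Lambda}$.

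**Lemma 5.4.** For all $t$ and $m$, we have $\psi_{t,m}(s_t)\le e^{-2m}+4R_m\,\omega_t(B_{t,m})$.

A failing state stops failing once it has enough credit. This yields the following bound.

**Lemma 5.5.** With probability at least $1-\delta$, we have $I_1\lesssim\varepsilon T+HA(S+\Gamma\iota)/\varepsilon$.

The term $I_2$ involves only the fixed function $V^*$.

**Lemma 5.6.** With probability at least $1-2\delta$,
$$I_2\lesssim\varepsilon T+H(SA\Lambda+\iota)/\varepsilon+HSA\Lambda\log^2(2T).$$

A batch of size $n$ is in use for at most $2n$ visits to its pair. It therefore adds to $I_3$ at most twice the credit that the pair receives while the batch is in use. Hence $I_3\le2\varepsilon T$. Similarly, $I_4\le2HS^2AL\log_2(2T)$.

Insert these bounds in (6), use $\Lambda\lesssim S$ and Lemma 5.2(a), and divide $\delta$ by a constant. This proves (3).

For (i) and (ii), if $HAD>T$ then $\mathrm{Regret}(T)\le HT\le\sqrt{H^3ATD}$. Otherwise $\varepsilon\asymp\sqrt{HAD/T}$ and $\varepsilon\ge1/(2T)$. Part (i) then follows from (3) and Lemma 4.3. For (ii), bound (3) holds for every $\delta$ with the same algorithm, and it is affine in $\log(1/\delta)$. Integrating the tail and using $\Gamma\le S$ finishes the proof. ∎

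### 5.2 Proof of Theorem 4.6

We use two families of MDPs. Both have an initial state $o$, a good state with reward $1$ and a bad state with reward $0$. Under every action, the good and bad states stay put with probability $\gamma$ and otherwise move to $o$. Their optimal values therefore differ by $1/(1-\gamma^2)$.

An *arm with parameter $p$* is a pair that leads to the good state with probability $p$ and to the bad state otherwise. A difference $\alpha$ in the parameter is worth
$$\gamma\alpha/(1-\gamma^2)\ge\alpha H/3\tag{7}$$
in action value. Unused states are unreachable.

In the first family, $o$ leads to one of $S-3$ separate bandits, chosen at random.

**Lemma 5.7.** Under the assumptions of Theorem 4.6, there is an MDP on which $\mathrm{Gap}(T)\gtrsim\sqrt{HSAT}$ with probability greater than $2\delta$.

In the second family, the agent can wait at $o$ or descend a tree of depth about $\log_AS$ with order $SA$ arms at its leaves. Seen from $o$, a hidden good arm is discounted by about $S^{-\kappa}$. Small tolls and a sparse set of exits stop the agent from passing time in the tree at no cost.

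**Lemma 5.8.** Under the assumptions of Theorem 4.6, there is an MDP on which $\mathrm{Gap}(T)\gtrsim\sqrt{HS^{1-\kappa}AT\iota}$ with probability greater than $2\delta$.

Take the MDP with the larger threshold. This threshold is $\gtrsim\sqrt{HAT(S+S^{1-\kappa}\iota)}\ge\sqrt{C_0}\,H\iota$. For large $C_0$ it exceeds $2(2H+60H\iota)$. Intersecting with the event of Lemma 5.2(b) proves the theorem. ∎

## 6 Conclusions and Future Work

In discounted MDPs with $\gamma\ge2/3$, confidence costs $\Theta(\sqrt{H^3S^{1-\kappa}AT\log(1/\delta)})$ in regret. For fixed $\gamma$ and $A$, the minimax expected regret is $\Theta(\sqrt{ST})$. Both statements need a polynomial burn-in, which we have not tried to minimize. We leave open whether the factor $\sqrt\Lambda$ can be replaced by a universal constant.

## A Proof of Lemmas in Sections 4.2 and 5.1

### A.1 Proof of Lemma 4.3

The first claim holds because $w^{P'}(x,x)=1$ and $w^{P'}\le1$.

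For the second, let $p_k$ be the $k$-step law from $x$ under $P'$ and uniform actions. Any policy is at $s$ after $k$ steps with probability at most $A^kp_k(s)$. So for any policy, any set $B$ with hitting time $\tau_B$, and any integer $\ell\ge0$,
$$\mathbb E\gamma^{\tau_B}\le\sum_{k\le\ell}(\gamma A)^kp_k(B)+\gamma^{\ell+1}.\tag{8}$$
Take $B=\{s\}$ and $\ell=\lfloor\log_AS\rfloor$, and sum over $s$. Since $\gamma A\ge4/3$ and $\gamma^{\log_AS}=S^{-\kappa}$, the total is at most $4(\gamma A)^\ell+S\gamma^{\ell+1}\le5S^{1-\kappa}$. ∎

### A.2 Proof of Lemma 5.1

Shift and scale so that the interval is $[0,1]$. Put $\xi_t=e^{Y_t}(Z_t+Z_t^2/3)$. By (2), $\xi_t\le e^{Y_t'}-e^{Y_t}$, so
$$\sum_{t\le T}\xi_t\le2+e\sum_{t<T}(Y_t'-Y_{t+1})_+ .$$
By (2) again, $\mathbb E_te^{-\xi_t/60}\le\exp(-\mathbb E_t\xi_t/60+\mathbb E_t\xi_t^2/3600)$. Markov's inequality for the resulting supermartingale gives, with probability at least $1-\delta$,
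$$\sum_t\big(\mathbb E_t\xi_t-\mathbb E_t\xi_t^2/60\big)\le\sum_t\xi_t+60\iota .$$
Since $\xi_t^2\le5e^{Y_t}Z_t^2$, the left side is at least $\sum_te^{Y_t}\mu_t$. Finally, $x_t\le e^{Y_t}x_t\le ey_t+e^{Y_t}\mu_t$. Summing over $t$ proves the lemma. ∎

### A.3 Proof of Lemma 5.2

Let $g_t=V^*(s_t)-V_t^\pi(s_t)\in[0,H]$. The Bellman equations give $g_t=\Delta_t+\gamma\mathbb E_tg_{t+1}$. We apply Lemma 5.1 three times, always with $R=H$ and $Y_t'=Y_{t+1}$.

(a) For $Y_t=g_t$ we have $\mathbb E_tZ_t=\mathbb E_tg_{t+1}/H-\Delta_t$. Take $x_t=\mathbb E_tg_{t+1}/H$ and $y_t=\Delta_t$, and use $g_t\le\Delta_t+Hx_t$.

(b) For $Y_t=-g_t$ we have $\mathbb E_tZ_t\ge\Delta_t-g_t/(\gamma H)$. Take $x_t=\Delta_t$ and $y_t=g_t/(\gamma H)$.

(c) For $Y_t=-V^*(s_t)$ we have $\mathbb E_tZ_t\ge-(1-\gamma)PV^*(s_t,a_t)\ge-1$ and $\mathbb E_tZ_t^2\ge\sigma^2(s_t,a_t)$. Take $x_t=\sigma^2(s_t,a_t)/(4H)$ and $y_t=1$. ∎

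### A.4 Proof of Lemma 5.3

Fix $t$ and drop it from the notation. For $0\le k\le M$ and $v\in[0,H]$, let
$$h_k(v)=\frac{e^{\lambda_k(v-H)}-e^{-\lambda_kH}}{\lambda_k}.$$
This function is convex, with $h_k(0)=0$ and $1-\lambda_kH\le h_k'\le1$. Put $W_k=h_k(V^*)$, $W_{M+1}=0$ and $u_k=(W_k-V)_+$. Then
$$0\le V^*-W_k\le2^k\varepsilon H\qquad(0\le k\le M+1).\tag{9}$$

*Step 1: comparing levels.* Let $m'=\max(m,k)$. We claim that for every distribution $p$,
$$F_{\lambda_m}(p,W_k)\ge h_k\big(F_{\lambda_{m'}}(p,V^*)\big).\tag{10}$$
The increasing function $f=e^{\lambda_mh_k}$ has $f''/f'=\lambda_mh_k'+\lambda_k$. This is at least $\lambda_k$. It is also at least $\lambda_m+\lambda_k(1-\lambda_mH)\ge\lambda_m$. Hence $f''/f'\ge\lambda_{m'}$, which means that $f(v)$ is a convex function of $e^{\lambda_{m'}v}$. Jensen's inequality gives (10).

*Step 2: states outside $B_k$.* Let $s\notin B_k$, and evaluate everything at $(s,\pi^*(s))$. We show that
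$$u_k(s)\le\gamma F_\theta(\hat P,u_k).\tag{11}$$
If $Q(s,\pi^*(s))=H$, then $u_k(s)=0$ and (11) holds.

Otherwise, let $m$ attain the minimum in line 3. The state $s$ does not fail at level $m'$, we have $\beta_m\ge\beta_{m'}$, and $h_k$ is increasing and 1-Lipschitz. So (10) gives
$$F_{\lambda_m}(\hat P,W_k)+(\beta_m+b)/n\ge h_k(PV^*).$$
Since $W_k\le V+u_k$, (1) gives $F_{\lambda_m}(\hat P,W_k)\le F_{2\lambda_m}(\hat P,V)+F_\theta(\hat P,u_k)$. Therefore
$$V(s)\ge r+\gamma h_k(PV^*)-\gamma F_\theta(\hat P,u_k).$$
On the other hand,
$$W_k(s)=h_k(r+\gamma PV^*)\le r+h_k(\gamma PV^*)\le r+\gamma h_k(PV^*).$$
Subtracting proves (11), whose right side is nonnegative.

*Step 3: stopping.* The function $\varphi$ is increasing and convex, with $\varphi(0)=0$. So (11) implies $\varphi(u_k(s))\le\gamma\hat P\varphi(u_k)$ outside $B_k$. Iterate along the chain $(x_i)$ of $\hat P$ and $\pi^*$, started at $x$, until its hitting time $\tau$ of $B_k$. This gives
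$$\varphi(u_k(x))\le\mathbb E\big[\gamma^\tau\varphi(u_k(x_\tau))\big]\le\mathbb E\big[\gamma^\tau\varphi(u_{k+1}(x_\tau))\big]+2^{k+2}\varepsilon H\psi_k(x).$$
The second inequality uses (9) and the fact that $\varphi$ is 2-Lipschitz on $[0,H]$.

For $m>k$ we have $B_m\subseteq B_k$, so the strong Markov property gives $\mathbb E[\gamma^\tau\psi_m(x_\tau)]=\psi_m(x)$. Downward induction from $u_{M+1}=0$ now yields
$$u_0\le\varphi(u_0)\le\varepsilon H\sum_{m=0}^M2^{m+2}\psi_m .$$
Combine this with (9) for $k=0$. ∎

### A.5 Proof of Lemma 5.4

Write $B=B_{t,m}$. The kernel $\hat P_t$ is almost surely admissible in Definition 4.2. Hence
$$\psi_{t,m}(s_t)\le\sum_{s\in B}w^{\hat P_t}(s_t,s)\le2\Gamma\omega_t(B).$$
Next apply (8) with $\ell=\lfloor2Hm\rfloor$. For $k\le\ell$ we have $(\gamma A)^k\le(2A)^\ell2^{-k}$, and $\gamma^{\ell+1}\le e^{-2m}$. So
$$\psi_{t,m}(s_t)\le e^{-2m}+4(2A)^{2Hm}\omega_t(B).$$
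Take the smaller of the two bounds. ∎

### A.6 Proof of Lemma 5.5

By Lemmas 5.3 and 5.4,
$$I_1\lesssim\varepsilon T+\varepsilon\sum_{t\le T}\sum_{m=0}^M2^mR_m\,\omega_t(B_{t,m}).\tag{12}$$

*Step 1: one batch.* Fix a state $s$ and a batch $s_1',\dots,s_n'$ in the list of $(s,\pi^*(s))$. Put
$$X_i=V^*(s_i')-PV^*,\qquad\xi=-\sum_iX_i,\qquad v=\sum_iX_i^2,\qquad G_m=\frac{\lambda_m\xi-\lambda_m^2v/6}{12}.$$
Suppose that $s$ fails at level $m$ at a step $t$ when this batch is in use. Let $y=1-n^{-1}\sum_ie^{\lambda_mX_i}$. Failure says that $(\beta_m+b_t)/n<-\lambda_m^{-1}\log(1-y)$, so $y>0$. Since $\lambda_mH\le1/64$, we also have $y\le1/2$, and hence $-\log(1-y)\le2y$. By (2),
$$\beta_m+b_t<2(\xi-\lambda_mv/3).$$
This has three consequences:
$$b_t<2\xi,\qquad G_m\ge4(m+1)\Lambda,\qquad\lambda_m\xi\le24G_m .\tag{13}$$

The credit $b_t$ equals $\varepsilon/A$ times the sum of $\omega_{t'}(s)$ over the steps $t'\le t$ at which the batch has been in use. So the sum of $\omega_t(s)$ over all steps at which $s$ fails with this batch is at most $2A\xi/\varepsilon$.

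Let $m$ be the highest level at which $s$ ever fails with this batch. The batch contributes at most $2^{m+1}R_m\cdot2A\xi/\varepsilon$ to the double sum in (12). Use $2^m=64H\lambda_m/\varepsilon$ and (13). We obtain
$$I_1\lesssim\varepsilon T+\frac{HA}\varepsilon\sum_{\text{batches}}J,\qquad J=\max_mR_mG_m\mathbf 1\{G_m\ge4(m+1)\Lambda\}.\tag{14}$$
The sum runs over all batches in the lists of the $S$ pairs $(s,\pi^*(s))$. Each $J$ depends only on its own batch, so these variables are independent.

*Step 2: moments.* Let $x=n\lambda_m^2\sigma^2$, where $\sigma^2$ is the variance of the pair. For $|z|\le1$, (2) gives
$$e^{-(z+z^2/6)/12}\le1-z/12-z^2/250.$$
Hence $\mathbb Ee^{G_m}\le e^{-x/250}$. It follows that $\mathbb E[e^{G_m}-1-G_m]\le-\mathbb EG_m=x/72$. Since $e^g\le2(e^g-1-g)$ for $g\ge4$,
$$\mathbb E\big[e^{G_m}\mathbf 1\{G_m\ge4\}\big]\le\min\{x,e^{-x/250}\}.\tag{15}$$
For fixed $s$ and $m$, the sum of the right side over $n=1,2,4,\dots$ is at most a universal constant.

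Convexity gives $e^{az}-1\le ae^z$ for $a\in[0,1]$. We use this with $a=R_m/\Gamma$, and then use $R_m\le e^{m\Lambda}$:
$$\mathbb Ee^{J/(4\Gamma)}-1\le\sum_m\frac{R_m}\Gamma\,\mathbb E\big[e^{G_m/4}\mathbf 1\{G_m\ge4(m+1)\Lambda\}\big]\le\frac1\Gamma\sum_me^{-2m}\,\mathbb E\big[e^{G_m}\mathbf 1\{G_m\ge4\}\big].$$
By independence and (15), $\mathbb E\exp\big(\sum J/(4\Gamma)\big)\le\exp(CS/\Gamma)$ for a universal $C$. Markov's inequality gives $\sum J\le4CS+4\Gamma\iota$ with probability at least $1-\delta$. Insert this in (14). ∎

### A.7 Proof of Lemma 5.6

Fix any pair and a batch of size $n\le T$ in its list. Define $X_i$ as in A.6, and put $x_m=n\lambda_m^2\sigma^2$. Assign to the batch the largest $m\le M$ with $x_m\le\Lambda$, or $m=0$ if there is none. This choice is deterministic.

Let $\zeta=\sum_i(e^{4\lambda_mX_i}-1)$ and $Z=(\zeta-49x_m)_+$. For $|z|\le1/16$, (2) gives $\exp(e^z-1)\le1+z+3z^2$. So $\mathbb Ee^\zeta\le e^{48x_m}$, and $\Pr(Z>u)\le e^{-x_m-u}$ for $u\ge0$.

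By (1), while this batch is in use we have $\mathrm{err}_t\le\zeta_+/(4\lambda_mn)+\beta_m/n$. The batch is in use for at most $2n$ visits, so it contributes to $I_2$ at most a constant times
$$\frac{x_m+(m+1)\Lambda}{\lambda_m}+\frac{2^{-m}Z}{\lambda_0}.\tag{16}$$
We sum the first term over three types of completed batch.

1. If $x_0>\Lambda$, the term is at most $2\lambda_0n\sigma^2$. By Lemma 5.2(c), the total is at most $2\lambda_0\sum_t\sigma^2(s_t,a_t)\lesssim\varepsilon T+H\iota$.
2. If $x_0\le\Lambda$ and $m<M$, then $\Lambda/4<x_m\le\Lambda$. Each pair has at most two such batches for each $m$. The total is $\lesssim SA\Lambda\lambda_0^{-1}\sum_m(m+2)2^{-m}\lesssim HSA\Lambda/\varepsilon$.
3. If $x_0\le\Lambda$ and $m=M$, the term is $\lesssim H\Lambda(M+1)$. Since $M\le\log_2(2T)$, the total is $\lesssim HSA\Lambda\log^2(2T)$.

For the second term of (16), the tail bound gives $\mathbb Ee^{2^{-m}Z/2}\le1+2^{-m}e^{-x_m}$. For each pair, the sum of $2^{-m}e^{-x_m}$ is $O(1)$ over types 1 and 2. It is at most $\varepsilon\log_2(2T)$ over type 3. By independence and Markov's inequality, with probability at least $1-\delta$,
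$$\sum2^{-m}Z\lesssim SA\big(1+\varepsilon\log(2T)\big)+\iota .$$
Multiplying by $1/\lambda_0=64H/\varepsilon$ completes the proof. ∎

## B Proof of Lemmas in Section 5.2

Write $\mathrm{kl}$ for the Bernoulli relative entropy. For $0\le\alpha\le1/4$,
$$\mathrm{kl}(\tfrac12,\tfrac12+\alpha)\le4\alpha^2,\qquad\mathrm{kl}(\tfrac12-\alpha,\tfrac12+\alpha)\le16\alpha^2 .$$
We use Pinsker's inequality and data processing [5]. We also use the chain rule at an almost surely finite stopping time [12, 13]. It says that if two MDPs differ in one arm, the relative entropy of the histories is the expected number of pulls of that arm times its $\mathrm{kl}$.

### B.1 Proof of Lemma 5.7

Let $k=S-3$, $n=\lfloor T/(16Hk)\rfloor$ and $\alpha=\sqrt{A/(32n)}$. For large $C_0$ we have $n\ge A$, so $\alpha\le1/4$.

Every action at $o$ leads to a uniformly random one of $k$ states. At each such state $s$, all actions are arms. One arm $a_s^*$ has parameter $1/2+\alpha$, and the others have parameter $1/2$. Rewards vanish outside the good state. Draw the $a_s^*$ independently and uniformly.

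Fix $s$ and the best arms of the other states. Let $N_a$ count the pulls of $a$ in the first $n$ visits to $s$. Write $\mathbb E_a$ for the case $a_s^*=a$, and $\mathbb E_0$ for the case in which all arms of $s$ have parameter $1/2$. Pinsker's inequality and the chain rule give
$$\mathbb E_aN_a\le\mathbb E_0N_a+n\alpha\sqrt{2\mathbb E_0N_a}.$$
By concavity, the average over $a$ is at most $n/A+n\alpha\sqrt{2n/A}\le3n/4$.

A cycle from $o$ back to $o$ has mean length $H+2\le2H$. By Markov's inequality, the $n$-th visit to $s$ comes after step $T$ with probability at most $2Hkn/T\le1/8$.

Let $X\le kn$ count the suboptimal pulls that occur by step $T$ and within the first $n$ visits to their state. The two preceding bounds show that $\mathbb EX\ge kn/8$ for some choice of best arms. For that choice, $\Pr(X\ge kn/16)\ge1/15>2\delta$. On this event, (7) gives
$$\mathrm{Gap}(T)\ge kn\alpha H/48\gtrsim\sqrt{HSAT}.\qquad∎$$

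### B.2 Proof of Lemma 5.8

*The tree.* Identify the actions with $[A]$. Let $q\ge0$ be the largest integer with $A^q\le S/5$, and let $B=\lfloor S/(5A^q)\rfloor\in[A-1]$. The internal nodes are the words over $[A]$ of length at most $q$, with $o$ the empty word. Each word of length $q$ has $B$ leaves below it. Including the good and bad states, this uses at most $3S/5+2\le S$ states.

An action taken at a word of length $i$ has *position* $i$. For $j\ge0$, *block* $j$ consists of the positions $2^j-1,\dots,2^{j+1}-2$. The transitions are as follows.

- At a word of length $i<q$, an action is appended to the word. There is one exception: if $i$ ends a block and all actions in that block, including this one, equal $1$, the next state is $o$.
- At a word of length $q$, action $1$ leads to $o$. The other actions are mapped onto its $B$ leaves.
- At a leaf, action $1$ leads to $o$. The other actions are arms.

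In particular, action $1$ at $o$ is a self-loop, which we call *waiting*.

A fraction at least $1-\sum_{j\ge0}2^{-2^j}\ge1/6$ of the words of length $q$ are reachable. Since $A^qB\ge S/10$, the number $K$ of reachable arms satisfies $SA/120\le K\le SA$. Put
$$\rho=\sqrt{\frac{\gamma^{q+1}HK\log(1/(16\delta))}{648\,T}},\qquad\alpha=\frac{27\rho}{\gamma^{q+1}} .$$
Every reward in the tree is $1/2$, except that the first action different from $1$ in block $j$ has reward $1/2-2^{j+2}\rho$. We call this deduction a *toll*. Actions at leaves pay no toll.

We have $\gamma^{q+1}\ge1/S$ and $q+1\le\log_2S$. So for large $C_0$, the condition on $T$ gives $\alpha\le1/4$, and every toll is at most $4(q+1)\rho\le1/2$. Also $\gamma^{q+1}\ge\frac23S^{-\kappa}$ and $\log(1/(16\delta))\ge\iota/5$. Hence
$$\rho T\gtrsim\sqrt{HS^{1-\kappa}AT\iota}.\tag{17}$$

In the MDP $\mathcal M_0$, every arm has parameter $1/2-\alpha$. For a reachable arm $k$, the MDP $\mathcal M_k$ raises the parameter of $k$ to $1/2+\alpha$.

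*Gaps in $\mathcal M_0$.* The Bellman optimality equation is solved by $V^*=H/2$ on the tree and $V^*=H/2\pm1/(2(1-\gamma^2))$ at the good and bad states. So the gap of a tolled action equals its toll. By (7), each arm has gap at least $\alpha H/3$.

An excursion from $o$ other than waiting pays a toll at its first step. If its latest toll was paid in block $j$, it has taken fewer than $2^{j+2}$ steps in the tree. This is because, without another toll, it leaves the tree or returns to $o$ by the end of block $j+1$. Consequently,
$$\#\{\text{non-waiting steps in the tree}\}\le\frac{\mathrm{Gap}(T)}\rho,\qquad\#\{\text{pulls}\}\le\frac{3\,\mathrm{Gap}(T)}{\alpha H}.\tag{18}$$

*Gaps in $\mathcal M_k$.* The discounted tolls on the way to $k$ total at most
$$\rho\sum_{j\ge0}2^{j+2}\gamma^{2^j-1}\le8\rho H .$$
Go to $k$, pull it once, and play action $1$ from then on. By (7), this policy shows that
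$$V^*(o)\ge H/2-8\rho H+\gamma^{q+1}\alpha H/3=H/2+\rho H .$$
So waiting has gap $(1-\gamma)V^*(o)-1/2\ge\rho$.

*Change of measure.* Write $\Pr_0$ and $\Pr_k$ for probabilities in $\mathcal M_0$ and $\mathcal M_k$. If $\Pr_0(\mathrm{Gap}(T)\ge\rho T/16)>2\delta$, the lemma follows from (17).

Otherwise, put $N=3\rho T/(16\alpha H)\le T/(144H)$. By (18), with probability at least $15/16$ there are at most $T/16$ non-waiting steps in the tree and at most $N$ pulls.

The stays in the good and bad states that follow the first $\lfloor N\rfloor$ pulls have expected total length at most $NH\le T/144$. They exceed $T/18$ with probability at most $1/8$. So with $\Pr_0$-probability at least $3/4$, the agent waits at least $T/2$ times and makes at most $N$ pulls.

Let $n=4N/K$. By averaging over arms and Markov's inequality, there is an arm $k$ for which the event
$$\mathcal E=\{\text{in the first $T$ steps, the agent waits at least $T/2$ times and pulls $k$ at most $n$ times}\}$$
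satisfies $\Pr_0(\mathcal E)\ge1/2$.

This event is determined by the seed, the lists of the other pairs, and the first $\lfloor n\rfloor$ entries of the list of $k$. Data processing gives
$$\tfrac12\log\frac1{\Pr_k(\mathcal E)}-\log2\le\mathrm{kl}\big(\Pr\nolimits_0(\mathcal E),\Pr\nolimits_k(\mathcal E)\big)\le16n\alpha^2 .$$
Our choices give
$$32n\alpha^2=\frac{648\rho^2T}{\gamma^{q+1}HK}=\log\frac1{16\delta},$$
so $\Pr_k(\mathcal E)\ge4\delta$. On $\mathcal E$, we have $\mathrm{Gap}(T)\ge\rho T/2$ in $\mathcal M_k$. Together with (17), this proves the lemma. ∎
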